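\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,enumitem,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
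\newcommand{\spn}{\operatorname{span}}
\newcommand{\rmin}{r^{\min}}

\title{\textbf{Lower Bounds for the Feasible Separation Projection Algorithm
on Variational Inequalities with Active Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the Feasible Separation Projection Algorithm (FSPA) of
D\'iaz Mill\'an for strongly monotone variational inequalities in a Hilbert
space. When the averaged oracle error is $O(N^{-2/3})$, its best-iterate
distance bound improves from $O(N^{-1/4})$ to $O(N^{-1/3})$. We then show that
no choice of feasible Minty cuts gives a better exponent on any nondegenerate
problem with two or more active constraints, provided that one constraint is
linearised per step and the initial error is not in the span of the active
gradients. Nondegeneracy means an operator that is Lipschitz near the solution,
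convex $C^2$ constraints, independent active gradients and positive
multipliers. On each such problem, a certified oracle with errors
$O(k^{-2/3})$ gives a last-iterate distance of exact order $N^{-1/3}$.
The barrier remains until all active constraints are linearised together, and
an exact oracle then gives best-iterate distance $O(N^{-1})$. We also show that
the forward-candidate variant of FSPA, whose convergence was left open, fails.
On a nondegenerate problem whose constraint function is not affine between the
Slater point and the solution, and with the same restriction on the initial
point, it stays at a positive distance from the solution for every sequence of
step sizes.
\end{abstract}

\section{Introduction}

Let $\Hi$ be a real Hilbert space, let $T:\Hi\rightrightarrows\Hi$ be monotone,
and let $C:=\{x\in\Hi:c(x)\le0\}$ with $c:\Hi\to\R$ convex and continuous.
Our subject is the variational inequality
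\begin{equation}\label{eq:VIP}
 \text{find }x^*\in C\text{ and }u^*\in T(x^*)\text{ with }
 \ip{u^*}{x-x^*}\ge0\qquad\forall x\in C.
\end{equation}
When the projection onto $C$ is expensive, one can work with two kinds of
half-spaces that contain the solutions. A \emph{constraint cut} is obtained by
linearising $c$. A \emph{feasible Minty cut} has the form
$\{x:\ip{v}{x-y}\le0\}$ with $y\in C$ and $v\in T(y)$. Haugazeau's anchoring
\cite{Haugazeau,SolodovSvaiter,BC2001} turns such cuts into strongly convergent
methods, and Bello Cruz and Iusem \cite{BCI2009} applied it to Minty cuts.

The Feasible Separation Projection Algorithm (FSPA) of D\'iaz Mill\'an
\cite{DM} uses one cut of each kind together with the anchoring half-space.
It makes $y$ feasible by moving a trial point towards a Slater point $s$.
The analysis requires a \emph{certified} oracle, whose cut captures a fixed
fraction of the Minty gap up to an error $\varepsilon_k$. For strongly monotone
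$T$ and averaged errors $O(N^{-1/2})$, the best of the first $N$ iterates is
within $O(N^{-1/4})$ of the solution \cite[Theorem~5.5]{DM}. Because certified
oracles can be costly, the large-scale experiments in \cite{DM} use a
Slater-corrected forward step instead, and the convergence of such rules is
left open there. This raises two questions. Could a better oracle make the
method fast? Does the inexpensive oracle make it converge?

The closest lower bounds known to us are those of Pang \cite{Pang}. He proved
an $O(1/k)$ bound on the objective error of Haugazeau's method under a linear
error bound. He also gave an example attaining that order and an example of
slower convergence without the error bound. We do not claim as new either the
slow zigzag of Haugazeau's method or the recursion behind its upper rates.
Those examples, however, concern particular sets and prescribed cuts. Our
lower bounds hold on every problem of a standard class, and the barrier in
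(ii) below allows the Minty cuts to be chosen with full knowledge of the
solution.

Let $T$ be strongly monotone. Call the problem \emph{nondegenerate} if $T$ is
single-valued and Lipschitz near $x^*$, the function $c$ is the maximum of
finitely many convex $C^2$ functions $c_i$, and the active set $I$ at $x^*$ is
nonempty, with independent gradients and positive multipliers. We prove the
following.
\begin{enumerate}[label=(\roman*)]
\item With a certified oracle whose averaged error is
$\overline\varepsilon_N$, the best-iterate distance is
$O(N^{-1/3}+\overline\varepsilon_N^{1/2})$. This needs no smoothness
(Theorem~\ref{thm:upper}).
\item Suppose that the problem is nondegenerate, that
\begin{equation}\label{eq:startintro}
 x^0-x^*\notin\spn\{\nabla c_i(x^*):i\in I\},
\end{equation}
and that fewer than $|I|$ constraints are linearised per step. Then the
best-iterate distance is not $o(N^{-1/3})$, whatever finite families of
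feasible Minty cuts are used. For a certified oracle with
$\varepsilon_k=O(k^{-2/3})$, the distance $\norm{x^N-x^*}$ has exact order
$N^{-1/3}$. If the $|I|$ largest constraints are linearised, an exact oracle
gives best-iterate distance $O(N^{-1})$
(Theorems~\ref{thm:barrier} and~\ref{thm:threshold}).
\item Suppose that the problem is nondegenerate, that \eqref{eq:startintro}
holds, and that $c$ is not affine on $[s,x^*]$. Then the forward-candidate
variant satisfies $\inf_k\norm{x^k-x^*}>0$ for every sequence of step sizes
(Theorem~\ref{thm:forward}).
\end{enumerate}
If $|I|<\dim\Hi$, condition \eqref{eq:startintro} excludes only a proper affine
subspace of initial points. Statement (ii) covers FSPA with gradient cuts as
soon as two constraints are active. Statement (iii) covers the unit-disk
problem of \cite{DM}.

Both negative results come from one inequality. We follow a point that lies on
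the active manifold and on the boundary of the anchoring half-space. Constraint
cuts never remove this point, and it violates Minty cuts only to second order.
It follows that the reciprocal of the error grows no faster than the sum of
the Lagrange multipliers of the Minty cuts. Statements (ii) and (iii) result
from two different estimates of that sum.

Section~\ref{sec:prelim} records facts about the Slater correction and Minty
cuts, and Section~\ref{sec:algorithm} describes the scheme.
Section~\ref{sec:convergence} proves the upper bound and
Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:forward} deals with
the forward rule. Sections~\ref{sec:positioning} and~\ref{sec:examples} contain
a comparison with earlier results and three examples.

\section{Preliminaries}\label{sec:prelim}

For a nonempty closed convex set $S$, we write $P_S$ for the metric projection
and $N_S$ for the normal cone. Thus $x=P_S(z)$ if and only if $x\in S$ and
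$z-x\in N_S(x)$; see \cite{BC2011}. A \emph{polyhedron} is an intersection of
finitely many closed half-spaces, possibly $\Hi$. By Farkas' lemma, its normal
cone at $x$ is generated by the outer normals of the half-spaces active at $x$.
We write $t_+=\max\{t,0\}$, and $a_N\asymp b_N$ when $a_N/b_N$ eventually lies
between two positive constants.

If $c(s)<0$, the \emph{Slater correction} is
\[
 R_s(x):=(1-\lambda(x))x+\lambda(x)s,\qquad
 \lambda(x):=\frac{c_+(x)}{c_+(x)+|c(s)|}.
\]
Convexity gives the classical properties \cite{BCI2012,DM}
\begin{equation}\label{eq:slater}
 R_s(x)\in C,\qquad \lambda(x)\le\frac{c_+(x)}{|c(s)|},\qquad
 \norm{x-R_s(x)}=\lambda(x)\norm{x-s}.
\end{equation}
The set of feasible graph points and the Minty gap are
\[
 \G:=\{(y,v):y\in C,\ v\in T(y)\},\qquad
 \Phi(x):=\sup_{(y,v)\in\G}\ip{v}{x-y}.
\]

In the rest of this section, $T$ is $\mu$-strongly monotone with $\mu>0$,
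$C\subseteq\dom T$, and $(x^*,u^*)$ solves \eqref{eq:VIP}. Adding
\eqref{eq:VIP} to the strong monotonicity inequality gives
\begin{equation}\label{eq:strong}
 \ip{v}{y-x^*}\ge\mu\norm{y-x^*}^2\qquad\forall(y,v)\in\G.
\end{equation}
The lower estimate in the next lemma is the midpoint argument of
\cite[Theorem~5.4]{DM}.

\begin{lemma}\label{lem:midpoint}
Let $x\in C$, $y=(x+x^*)/2$ and $v\in T(y)$. Then
\[
 \frac\mu4\norm{x-x^*}^2\le\ip{v}{x-y}\le\Phi(x)<+\infty.
\]
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:strong}, since $x-y=y-x^*$. For the last,
fix $u\in T(x)$. Every $(y',v')\in\G$ satisfies
$\ip{v'}{x-y'}\le\ip{u}{x-y'}-\mu\norm{x-y'}^2\le\norm u^2/(4\mu)$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $T$ coincides with a single-valued $L$-Lipschitz map $F$ on a
neighbourhood $U$ of $x^*$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $x_j\to x^*$, $(y_j,v_j)\in\G$ and
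$\liminf_j\ip{v_j}{x_j-y_j}\ge0$, then $y_j\to x^*$ and $v_j\to u^*$.
\item For all $y\in C\cap U$ and $z\in\Hi$,
\[
 \ip{F(y)}{z-y}\le\ip{u^*}{z-x^*}+L\norm{y-x^*}\norm{z-x^*}-\mu\norm{y-x^*}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in U$ and $(y,v)\in\G$, strong monotonicity and
$\ip{u^*}{x^*-y}\le0$ give
\[
 \mu\norm{x-y}^2\le\ip{F(x)-v}{x-y}
 \le\bigl(L\norm{x-y}+\norm{u^*}\bigr)\norm{x-x^*}-\ip{v}{x-y}.
\]
In (a) this forces $\norm{x_j-y_j}\to0$, and then $v_j=F(y_j)$ for large $j$.
For (b), write $z-y=(z-x^*)-(y-x^*)$ and use \eqref{eq:strong}.
\end{proof}

\section{Algorithm and standing assumptions}\label{sec:algorithm}

The first assumption is in force throughout. It follows from the hypotheses
of \cite[Theorem~5.5]{DM}.

\begin{assumption}\label{ass:basic}
There is a point $s$ with $c(s)<0$, and the subgradients of $c$ at infeasible
points are bounded on bounded sets. The operator $T$ is $\mu$-strongly
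monotone, $C\subseteq\dom T$, and $(x^*,u^*)$ solves \eqref{eq:VIP}.
\end{assumption}

The lower bounds need a smooth piece of the boundary of $C$ through $x^*$ that
is not orthogonal to the initial error.

\begin{assumption}\label{ass:manifold}
Near $x^*$, the operator $T$ is a single-valued $L$-Lipschitz map $F$, and
$u^*\ne0$. There are a closed subspace $E$ and a $C^2$ map $\varphi$ from an
open ball of $E$ centred at $0$ into $E^\perp$, with $\varphi(0)=0$ and
$D\varphi(0)=0$, such that $c$ vanishes on
\[
 \M:=\{x^*+t+\varphi(t):t\in\dom\varphi\}.
\]
\end{assumption}

\begin{assumption}\label{ass:start}
The initial point satisfies $x^0-x^*\notin E^\perp$.
\end{assumption}

If $n\in N_C(x^*)$, then $\ip{n}{t+\varphi(t)}\le0$ for all small $t\in E$.
Hence
\begin{equation}\label{eq:normal}
 -u^*\in N_C(x^*)\subseteq E^\perp.
\end{equation}
Put $Q:=P_{E^\perp}$. For $x$ near $x^*$, define the displacement from $\M$ by
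\[
 \xi(x):=Q(x-x^*)-\varphi(P_E(x-x^*)).
\]
Then $x-\xi(x)\in\M$, the map $\xi$ vanishes on $\M$, and, as $x,y\to x^*$,
\begin{align}
 \xi(x)-\xi(y)&=Q(x-y)+o(\norm{x-y}),\label{eq:xi}\\
 \ip{F(y)}{x-y}&=\ip{u^*}{\xi(x)-\xi(y)}+o(\norm{x-y}).\label{eq:cutexp}
\end{align}
The next sharpness condition is used only in Section~\ref{sec:forward}.
Conditions of this kind are familiar from the theory of active constraint
identification \cite{BurkeMore,Wright,Lewis}.

\begin{assumption}\label{ass:sharp}
There is $\kappa>0$ such that $\ip{u^*}{\xi(y)}\ge\kappa\norm{\xi(y)}$ for all
$y\in C$ near $x^*$.
\end{assumption}

\begin{definition}\label{def:nondeg}
The problem is \emph{nondegenerate} if $T$ is single-valued and Lipschitz near
$x^*$, the function $c$ is the maximum of finitely many convex $C^2$ functions
$c_i$, the set $I:=\{i:c_i(x^*)=0\}$ is nonempty, the vectors
$a_i:=\nabla c_i(x^*)$, $i\in I$, are linearly independent, and
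$-u^*=\sum_{i\in I}\omega_ia_i$ with every $\omega_i>0$.
\end{definition}

\begin{lemma}\label{lem:nondeg}
A nondegenerate problem satisfies Assumptions~\ref{ass:manifold}
and~\ref{ass:sharp} with $E^\perp=\spn\{a_i:i\in I\}$.
\end{lemma}

\begin{proof}
Independence gives $u^*\ne0$. The implicit function theorem provides $\varphi$
such that $c_i=0$ on $\M$ for $i\in I$. The other $c_i$ are negative on $\M$
if the ball is small. For $y\in C$ tending to $x^*$ and $i\in I$, we have
$0\ge c_i(y)=\ip{a_i}{\xi(y)}+o(\norm{\xi(y)})$. Therefore
\[
 \ip{u^*}{\xi(y)}=\sum_{i\in I}\omega_i|\ip{a_i}{\xi(y)}|+o(\norm{\xi(y)}).
\]
The sum defines a norm on the finite-dimensional space $E^\perp$, which gives
Assumption~\ref{ass:sharp}.
\end{proof}

We analyse a scheme that contains FSPA and leaves the choice of cuts free.

\begin{algorithm}[H]
\caption{Anchored scheme with feasible Minty cuts}\label{alg:main}
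Given $x^0\ne x^*$, repeat for $k=0,1,2,\ldots$
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item Select a polyhedron $C_k\supseteq C$. If $c(x^k)>0$, it must lie in
\[
 \{x:c(x^k)+\ip{g^k}{x-x^k}\le0\}\quad\text{for some }g^k\in\partial c(x^k).
\]
\item Select a finite nonempty set $G_k\subseteq\G$, and let
\[
 H_k=\{x:\ip{v}{x-y}\le0\ \ \forall(y,v)\in G_k\}.
\]
\item Let $w_k(x)=\ip{x^0-x^k}{x-x^k}$ and $W_k=\{x:w_k(x)\le0\}$, and put
\[
 x^{k+1}=P_{C_k\cap H_k\cap W_k}(x^0).
\]
\end{enumerate}
\end{algorithm}

In FSPA, $G_k$ consists of one pair $(y^k,v^k)$. The set $C_k$ is the
half-space displayed in Step~1 when $c(x^k)>0$, and is $\Hi$ otherwise.

\begin{definition}\label{def:runs}
A run of Algorithm~\ref{alg:main} is \emph{certified} if each $G_k$ contains a
pair $(y^k,v^k)$ such that $M_T:=\sup_k\norm{v^k}<+\infty$ and
\begin{equation}\label{eq:oracle}
 \ip{v^k}{x^k-y^k}_+\ge\sigma\Phi_+(x^k)-\varepsilon_k,
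\end{equation}
where $\sigma\in(0,1]$ and $\varepsilon_k\ge0$. It is \emph{exact} if, in
addition, $\ip{v^k}{x^k-y^k}=\Phi(x^k)$ for all $k$. For $\theta>0$, a run is
\emph{$\theta$-incomplete} if there is a neighbourhood of $x^*$ such that
\[
 \theta_k:=\dist\bigl(-u^*,N_{C_k}(x^{k+1})\bigr)\ge\theta
\]
whenever $x^k$ and $x^{k+1}$ belong to that neighbourhood.
\end{definition}

Inequality \eqref{eq:oracle} is the oracle condition of \cite{DM}.
Incompleteness says that the constraint cuts of a single step cannot balance
$u^*$. It typically holds when some active constraint is left out at each step.

\section{Convergence analysis}\label{sec:convergence}

We use the notation
\begin{gather*}
 \rho=\norm{x^0-x^*},\qquad r_k=\norm{x^k-x^*},\qquad
 \rmin_N=\min_{0\le k<N}r_k,\\
 d_k=\norm{x^{k+1}-x^k},\qquad e_k=\rho^2-\norm{x^k-x^0}^2.
\end{gather*}
Expanding the squares gives
\begin{equation}\label{eq:identity}
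 2w_k(z)=\norm{z-x^k}^2-\norm{z-x^0}^2+\rho^2-e_k\qquad\forall z\in\Hi.
\end{equation}
The first lemma collects standard properties of anchored projections; compare
\cite[Section~4]{DM}.

\begin{lemma}\label{lem:basic}
The iterates are well defined, $x^*\in C_k\cap H_k\cap W_k$,
$\norm{x^k-x^0}\le\rho$, and
\begin{equation}\label{eq:basic}
 r_k^2\le e_k\le2\rho r_k,\qquad d_k^2\le e_k-e_{k+1},\qquad
 e_N\le2\rho\,\rmin_N.
\end{equation}
There is a constant $M_c$ such that
\begin{equation}\label{eq:violation}
 c_+(x^k)\le M_cd_k,\qquad
 \ip{v}{x^k-y}\le\norm v\,d_k\quad\forall(y,v)\in G_k.
\end{equation}
Moreover, $\sum_kd_k^2\le\rho^2$, and either $x^k\to x^*$ or $\inf_kr_k>0$.
\end{lemma}

\begin{proof}
We have $x^*\in C_k\cap H_k$ by \eqref{eq:strong}, and $W_0=\Hi$. If
$x^*\in W_k$, then $x^{k+1}$ exists, and the characterisation of the projection
gives $x^*\in W_{k+1}$. Taking $z=x^*$ and $z=x^{k+1}$ in \eqref{eq:identity}
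yields $r_k^2\le e_k$ and $d_k^2\le e_k-e_{k+1}$. In particular,
$\norm{x^k-x^0}\le\rho$, and so
$e_k\le2\rho(\rho-\norm{x^k-x^0})\le2\rho r_k$. Since $(e_k)$ is nonincreasing,
the last inequality in \eqref{eq:basic} and the final assertions follow. The
subgradients $g^k$ are bounded by Assumption~\ref{ass:basic}, so
$x^{k+1}\in C_k\cap H_k$ gives \eqref{eq:violation}.
\end{proof}

The next lemma adapts the recursion of \cite[Theorem~4.8]{Pang} to a general
exponent and to a subset of the indices.

\begin{lemma}\label{lem:count}
Let $\nu\ge1$ and $a>0$. If $d_k\ge ar_k^\nu$ for $n\ge1$ indices $k<N$, then
$(\rmin_N)^{2\nu-1}\le4\rho/(a^2n)$.
\end{lemma}

\begin{proof}
Assume $\rmin_N>0$ and put $f(t)=\max\{\rmin_N,t/(2\rho)\}^{-2\nu}$. By
\eqref{eq:basic}, $f\ge r_k^{-2\nu}$ on $[e_{k+1},e_k]$ for $k<N$, and this
interval has length at least $d_k^2$. These intervals do not overlap, so
\[
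 na^2\le\int_0^\infty f(t)\,dt
 =\frac{4\nu\rho}{2\nu-1}(\rmin_N)^{1-2\nu}\le4\rho(\rmin_N)^{1-2\nu}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every certified run there is $K>0$ such that
\begin{equation}\label{eq:errorbound}
 r_k^2\le K(d_k+\varepsilon_k)\qquad\forall k\ge0
\end{equation}
and, with $\overline\varepsilon_N=N^{-1}\sum_{k<N}\varepsilon_k$,
\begin{equation}\label{eq:upper}
 \rmin_N\le\max\Bigl\{\bigl(32K^2\rho/N\bigr)^{1/3},\
 2\sqrt{K\overline\varepsilon_N}\Bigr\}\qquad\forall N\ge1.
\end{equation}
\end{theorem}

\begin{proof}
We obtain \eqref{eq:errorbound} as in the proof of \cite[Theorem~5.5]{DM}.
Let $\widehat x=R_s(x^k)$. By Lemma~\ref{lem:midpoint}, convexity of $\Phi_+$,
\eqref{eq:slater}, \eqref{eq:oracle} and \eqref{eq:violation},
\[
 \frac\mu4\norm{\widehat x-x^*}^2\le\Phi_+(x^k)+\lambda(x^k)\Phi_+(s)
 \le\frac{M_Td_k+\varepsilon_k}{\sigma}+\frac{M_c\Phi_+(s)}{|c(s)|}d_k.
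\]
Since $\Phi_+(s)<+\infty$, $\norm{x^k-\widehat x}=O(d_k)$ and $d_k\le\rho$,
this proves \eqref{eq:errorbound}.

Suppose that $(\rmin_N)^2>4K\overline\varepsilon_N$. At least $N/2$ indices
$k<N$ satisfy $\varepsilon_k\le2\overline\varepsilon_N$. For each of them,
$K\varepsilon_k\le r_k^2/2$ and hence $d_k\ge r_k^2/(2K)$.
Lemma~\ref{lem:count} with $\nu=2$ gives \eqref{eq:upper}.
\end{proof}

\begin{remark}
The error term in \eqref{eq:upper} is needed. Take $\Hi=\R$, $T(x)=x$,
$C=[-1,1]$, $x^0=1$ and $\varepsilon_k=(k+1)^{-1/2}$, so that $\Phi(x)=x^2/4$
on $C$. Return $y^k=x^k/2$ if $\Phi(x^k)>\varepsilon_k$, and $y^k=x^k$
otherwise. This run is certified, $x^{k+1}=y^k$, and induction gives
$x^k\ge(k+1)^{-1/4}$. Thus the exponent $1/4$ is sharp for the errors
admitted in \cite{DM}, and the improvement concerns more accurate oracles.
\end{remark}

\section{Lower bounds for arbitrary feasible Minty cuts}\label{sec:lower}

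\subsection{The multipliers of the Minty cuts}\label{subsec:multipliers}

Throughout this subsection, Assumptions~\ref{ass:basic}--\ref{ass:start} hold
and $x^k\to x^*$. No oracle condition is imposed.

The optimality condition for Step~3 can be written as
\begin{equation}\label{eq:kkt}
 x^0-x^{k+1}=\gamma_k(x^0-x^k)+\beta_k\bar v^k+n^k,
\end{equation}
where $\gamma_k,\beta_k\ge0$, $\gamma_kw_k(x^{k+1})=0$ and
$n^k\in N_{C_k}(x^{k+1})$. Here $\beta_k$ is the total multiplier of the Minty
cuts. If $x^{k+1}=x^k$, we choose $\gamma_k=1$, $\beta_k=0$ and $n^k=0$. Put
\[
 \K:=\{k:\beta_k>0\}.
\]
For $k\in\K$, the vector $\bar v^k$ is the gradient of a convex combination
$m_k$ of those functions $\ip{v}{\cdot-y}$, $(y,v)\in G_k$, that vanish at
$x^{k+1}$. For $k\notin\K$, put $m_k=0$ and $\bar v^k=0$. By
Lemma~\ref{lem:local}(a), the points $y$ that enter $m_k$ tend uniformly to
$x^*$, and $\bar v^k\to u^*$, as $k\to\infty$ in $\K$.

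Taking the inner product of \eqref{eq:kkt} with $z-x^{k+1}$ gives
\begin{equation}\label{eq:recursion}
 w_{k+1}(z)=\gamma_kw_k(z)+\beta_km_k(z)+\ip{n^k}{z-x^{k+1}}.
\end{equation}
The last term is nonpositive on $C$. Hence
\begin{equation}\label{eq:key}
 w_{k+1}(z)\le\beta_km_k(z)\qquad
 \forall z\in Z_k:=\{z\in\M:w_k(z)=0\}.
\end{equation}

We pass from $Z_k$ to $Z_{k+1}$ by sliding along $\M$. Let
\[
 b:=\norm{P_E(x^0-x^*)}\in(0,\rho],\qquad p:=P_E(x^0-x^*)/b,
\]
and, for $z=x^*+t+\varphi(t)\in\M$, write
$z[\tau]:=x^*+t+\tau p+\varphi(t+\tau p)$.

\begin{lemma}\label{lem:slide}
There are $\delta>0$ and a neighbourhood $V$ of $x^*$ such that the following
hold for all large $k$ and all $z\in\M\cap V$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item On $[-\delta,\delta]$, the curve $z[\cdot]$ is $2$-Lipschitz, and the
function $\tau\mapsto w_k(z[\tau])$ has derivative at least $b/2$ and exactly
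one zero. The corresponding point $S_k(z)\in Z_k$ satisfies
$\norm{S_k(z)-z}\le4|w_k(z)|/b$.
\item If $z\in Z_k$, then
\begin{equation}\label{eq:fejer}
 \norm{S_{k+1}(z)-x^{k+1}}^2\le\norm{z-x^k}^2-d_k^2
 +\beta_k\bigl(2m_k(z)+|m_k(z)|\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta$ so that $\varphi$ is defined, with
$\norm{D\varphi}\le b/(4\rho)$, on the closed ball of radius $2\delta$. For
large $k$ we have $\ip{x^0-x^k}{p}\ge3b/4$. If $\norm{z-x^*}\le\delta$ and
$|\tau|\le\delta$, it follows that
\[
 \frac{d}{d\tau}w_k(z[\tau])=\ip{x^0-x^k}{p+D\varphi(t+\tau p)p}\ge\frac b2.
\]
The quantity $|w_k(z)|\le\rho\norm{z-x^k}$ is uniformly small when $V$ is small
and $k$ is large. Thus there is a zero with $|\tau|\le2|w_k(z)|/b\le\delta$,
which proves (a). After shrinking $V$ and increasing $k$, we also have
\begin{equation}\label{eq:slidecost}
\begin{split}
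 \norm{S_k(z)-x^k}^2-\norm{z-x^k}^2
 &\le\norm{S_k(z)-z}\bigl(2\norm{z-x^k}+\norm{S_k(z)-z}\bigr)\\
 &\le|w_k(z)|,
\end{split}
\end{equation}
because the second factor is then at most $b/4$.

If $z\in Z_k$, then \eqref{eq:identity} and \eqref{eq:basic} give
\[
 \norm{z-x^{k+1}}^2\le\norm{z-x^k}^2-d_k^2+2w_{k+1}(z).
\]
Add \eqref{eq:slidecost} at the index $k+1$. Since $t\mapsto2t+|t|$ is
increasing and positively homogeneous, \eqref{eq:key} yields \eqref{eq:fejer}.
\end{proof}

For large $k$, define $z^k:=S_k(x^*)=x^*[\tau_k]$. Then $\tau_k\to0$, and the
uniqueness in Lemma~\ref{lem:slide}(a) shows that $S_{k+1}(z^k)=z^{k+1}$
eventually.

\begin{lemma}\label{lem:tau}
There is $A>0$, depending only on the problem and $x^0$, such that, for all
large $k$,
\[
 0<\tau_k\le e_k/b,\qquad m_k(z^k)\le A\tau_k^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:identity} and Lemma~\ref{lem:basic}, $-e_k/2\le w_k(x^*)\le0$.
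Hence $0\le\tau_k\le e_k/b$. To exclude $\tau_k=0$, we show that, for every
$k\ge0$,
\begin{equation}\label{eq:tight}
 w_k(x^*)=0\quad\Longrightarrow\quad x^0-x^k\in E^\perp.
\end{equation}
This is clear for $k=0$. Assume it for $k$, and let $w_{k+1}(x^*)=0$. At
$z=x^*$, the three terms on the right of \eqref{eq:recursion} are nonpositive,
so each vanishes.
\begin{itemize}
\item The first term gives $\gamma_k(x^0-x^k)\in E^\perp$, by the induction
hypothesis.
\item If $\beta_k>0$, the second term and \eqref{eq:strong} show that each pair
with positive weight in $m_k$ equals $(x^*,u^*)$. Thus
$\beta_k\bar v^k\in E^\perp$ by \eqref{eq:normal}.
\item The third term gives $\ip{n^k}{z-x^*}=\ip{n^k}{z-x^{k+1}}\le0$ for
$z\in C$. Thus $n^k\in N_C(x^*)\subseteq E^\perp$.
\end{itemize}
Now \eqref{eq:kkt} proves \eqref{eq:tight} for $k+1$. Since
$\ip{x^0-x^k}{p}\to b>0$, we conclude that $w_k(x^*)<0$, and so $\tau_k>0$, for
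large $k$.

Finally, maximise the right-hand side of Lemma~\ref{lem:local}(b) over
$\norm{y-x^*}$. As $\ip{u^*}{p}=0$ and $\norm{z^k-x^*}\le2\tau_k$, for large
$k\in\K$ we obtain
\[
 m_k(z^k)\le\ip{u^*}{\varphi(\tau_kp)}+\frac{L^2}{\mu}\tau_k^2\le A\tau_k^2,
\]
because $\varphi(\tau p)=O(\tau^2)$. For $k\notin\K$, $m_k=0$.
\end{proof}

\begin{proposition}\label{prop:multiplier}
If $(\beta_k)$ is bounded, then
\begin{equation}\label{eq:multiplier}
 \frac1{e_N}\le\frac{4A}{b^2}\sum_{k<N}\beta_k+O(1).
\end{equation}
In every case, $\sum_k\beta_k=+\infty$.
\end{proposition}

\begin{proof}
For large $k$, \eqref{eq:key} and Lemma~\ref{lem:tau} give
$w_{k+1}(x^*[\tau_k])\le A\beta_k\tau_k^2$. The function
$\tau\mapsto w_{k+1}(x^*[\tau])$ vanishes at $\tau_{k+1}$ and has slope at
least $b/2$. Hence
\[
 \tau_{k+1}\ge\tau_k\bigl(1-2A\beta_k\tau_k/b\bigr).
\]
If $(\beta_k)$ is bounded, then $2A\beta_k\tau_k/b\le1/2$ eventually. Since
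$(1-t)^{-1}\le1+2t$ on $[0,1/2]$, we get
$1/\tau_{k+1}\le1/\tau_k+4A\beta_k/b$. Summing and using $\tau_N\le e_N/b$
proves \eqref{eq:multiplier}. A summable sequence $(\beta_k)$ would be bounded,
and \eqref{eq:multiplier} would then contradict $e_N\to0$.
\end{proof}

The multiplier can be much larger than the step only if the constraint normal
nearly cancels the Minty normal.

\begin{lemma}\label{lem:beta}
Let $\theta>0$. For all large $k$ with $\theta_k\ge\theta$,
\[
 \beta_k\le\frac{12\rho}{b\theta}\,d_k.
\]
\end{lemma}

\begin{proof}
It suffices to consider $k\in\K$. Put $\chi^k=\beta_k\bar v^k+n^k$. Since
$\bar v^k\to u^*$ and $\theta_k\ge\theta$, we have
$\norm{\chi^k}\ge\theta\beta_k/2$ for large $k$. Consequently
$\beta_k+\norm{n^k}=O(\norm{\chi^k})$.

For small $\tau>0$, the points $x^*[\pm\tau]$ belong to $C_k$, and so
\[
 \pm\tau\ip{n^k}{p}\le\norm{n^k}\bigl(r_{k+1}+\norm{\varphi(\pm\tau p)}\bigr).
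\]
Letting $k\to\infty$ and then $\tau\to0$ shows that
$\ip{n^k}{p}=o(\norm{n^k})$. Also $\ip{\bar v^k}{p}\to0$. Hence
$\ip{\chi^k}{p}=o(\norm{\chi^k})$.

Equation \eqref{eq:kkt} reads $x^k-x^{k+1}=(\gamma_k-1)(x^0-x^k)+\chi^k$.
Its inner product with $p$ gives
$|\gamma_k-1|\,b/2\le d_k+o(\norm{\chi^k})$. Therefore
\[
 \norm{\chi^k}\le d_k+\rho|\gamma_k-1|\le\frac{3\rho}{b}d_k+o(\norm{\chi^k}),
\]
and $\theta\beta_k/2\le\norm{\chi^k}\le6\rho d_k/b$ for large $k$.
\end{proof}

\subsection{The exact order of convergence}

\begin{theorem}\label{thm:barrier}
Let Assumptions~\ref{ass:basic}--\ref{ass:start} hold, and consider a
$\theta$-incomplete run of Algorithm~\ref{alg:main}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Whatever the sets $G_k$,
\[
 \limsup_{N\to\infty}N^{1/3}\rmin_N\ge\Gamma,\qquad
 \lim_{N\to\infty}N^{1/2}\rmin_N=+\infty,
\]
where $\Gamma>0$ depends only on the problem, $x^0$ and $\theta$.
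\item If the run is certified with $\varepsilon_k=O(k^{-2/3})$, then
\[
 \norm{x^N-x^*}\asymp\rmin_N\asymp N^{-1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:basic}, we may assume that $x^k\to x^*$.
Lemma~\ref{lem:beta} applies to all large $k$, so $\beta_k\to0$.
Proposition~\ref{prop:multiplier} then gives
\begin{equation}\label{eq:length}
 \frac1{2\rho\,\rmin_N}\le\frac1{e_N}\le B\sum_{k<N}d_k+O(1),\qquad
 B:=\frac{48A\rho}{b^3\theta}.
\end{equation}
Square summability gives $\sum_{k<N}d_k=o(N^{1/2})$, which proves the second
assertion.

Let $\Lambda=\limsup_NN^{1/3}e_N$. If $\Lambda=+\infty$, the first assertion
is immediate. Otherwise, fix $\Lambda'>\Lambda$. By \eqref{eq:basic} and
summation by parts,
\[
 \sum_{k=1}^{N-1}k^{2/3}d_k^2
 \le\sum_{k=1}^{N-1}\bigl(k^{2/3}-(k-1)^{2/3}\bigr)e_k
 \le2\Lambda'N^{1/3}+O(1).
\]
Since $\sum_{k=1}^{N-1}k^{-2/3}\le3N^{1/3}$, the Cauchy--Schwarz inequality
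gives $\sum_{k<N}d_k\le(\sqrt{6\Lambda'}+o(1))N^{1/3}$. By \eqref{eq:length},
\begin{equation}\label{eq:liminf}
 \liminf_{N\to\infty}N^{1/3}e_N\ge\frac1{B\sqrt{6\Lambda'}}.
\end{equation}
Letting $\Lambda'\downarrow\Lambda$ yields $\Lambda^3\ge1/(6B^2)$. We may
therefore take $\Gamma=(6B^2)^{-1/3}/(2\rho)$.

(b) Theorem~\ref{thm:upper} gives $\rmin_N=O(N^{-1/3})$. Hence
$e_N=O(N^{-1/3})$ and $x^k\to x^*$. Now \eqref{eq:liminf} and \eqref{eq:basic}
give the lower bounds for both $r_N$ and $\rmin_N$.

It remains to bound $r_N$ from above. Put $q_k=\norm{z^k-x^k}$. By
Lemma~\ref{lem:tau},
\begin{equation}\label{eq:qr}
 |q_k-r_k|\le2\tau_k=O(k^{-1/3}).
\end{equation}
Apply \eqref{eq:fejer} to $z^k$, and use Lemmas~\ref{lem:tau}
and~\ref{lem:beta}. For some constant $B'$ and all large $k$,
\begin{equation}\label{eq:qdecrease}
 q_{k+1}^2\le q_k^2-d_k^2+3A\beta_k\tau_k^2
 \le q_k^2-d_k\bigl(d_k-B'k^{-2/3}\bigr).
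\end{equation}
We also have $\sum_{N/2\le k<N}d_k^2=O(N^{-1/3})$. Thus, after increasing $B'$,
for every large $N$ there is $j\in[N/2,N)$ with $d_j\le B'j^{-2/3}$. Take the
largest such $j$. By \eqref{eq:errorbound},
$r_{j+1}\le r_j+d_j=O(N^{-1/3})$. By \eqref{eq:qdecrease} and the choice of
$j$, we have $q_N\le q_{j+1}$. Two applications of \eqref{eq:qr} give
$r_N=O(N^{-1/3})$.
\end{proof}

\subsection{The number of constraint cuts}

Let $c=\max_ic_i$ as in Definition~\ref{def:nondeg}, and let $\ell\ge1$ be at
most the number of functions $c_i$. The \emph{$\ell$-cut rule} takes $C_k=\Hi$
if $x^k\in C$, and otherwise
\[
 C_k=\{x:c_i(x^k)+\ip{\nabla c_i(x^k)}{x-x^k}\le0\ \ \forall i\in J_k\},
\]
where $J_k$ indexes $\ell$ largest values $c_i(x^k)$, with ties broken
arbitrarily. For $\ell=1$, this is the constraint cut of FSPA with $g^k$ the
gradient of a maximal function.

\begin{theorem}\label{thm:threshold}
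Consider a nondegenerate problem and the $\ell$-cut rule.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\ell<|I|$, every run is $\theta$-incomplete for some $\theta>0$
depending only on the problem. The conclusions of Theorem~\ref{thm:barrier}
therefore hold for every $x^0$ satisfying \eqref{eq:startintro}.
\item If $\ell\ge|I|$, every exact run satisfies $\rmin_N=O(N^{-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Near $x^*$, the functions $c_i$ with $i\in I$ are larger than all the others.

(a) For $x^k$ near $x^*$, the cone $N_{C_k}(x^{k+1})$ lies in
$\spn\{\nabla c_i(x^k):i\in J\}$ for a proper, possibly empty, subset $J$ of
$I$. By linear independence, the distance from $u^*$ to this span is continuous
in $x^k$ at $x^*$. It is positive at $x^*$ because every $\omega_i$ is nonzero.
There are finitely many sets $J$, so the first claim follows. The second
follows from Lemma~\ref{lem:nondeg}.

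(b) An exact run satisfies \eqref{eq:oracle} with $\varepsilon_k=0$, so
$x^k\to x^*$ by Theorem~\ref{thm:upper}. Exactness gives
$\ip{v^k}{x^k-y^k}\ge\ip{u^*}{x^k-x^*}$. By Lemma~\ref{lem:local}(a),
$y^k\to x^*$, and Lemma~\ref{lem:local}(b) then gives
$\norm{y^k-x^*}\le Lr_k/\mu$ for large $k$.

Call $k$ \emph{good} if $x^k\notin C$ or $x^{k+1}\in C$. Of two consecutive
indices, at least one is good. For large good $k$, either $x^{k+1}$ is feasible
or $I\subseteq J_k$. In both cases $c_+(x^{k+1})=O(d_k^2)$. Put
\[
 \widehat x=R_s(x^{k+1}),\qquad y'=(\widehat x+x^*)/2,\qquad v'=F(y').
\]
Then $\norm{\widehat x-x^{k+1}}=O(d_k^2)$ and $\norm{v'-v^k}=O(r_k+d_k)$.
Using first $x^{k+1}\in H_k$ and then exactness, we obtain
\[
 \ip{v'}{x^{k+1}-y'}\le\ip{v'}{x^{k+1}-y'}-\ip{v^k}{x^{k+1}-y^k}
 \le\ip{v'-v^k}{x^{k+1}-x^k}.
\]
Lemma~\ref{lem:midpoint} now gives
$\norm{\widehat x-x^*}^2=O((r_k+d_k)d_k)$. As
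$r_k\le\norm{\widehat x-x^*}+O(d_k)$, it follows that
$r_k^2=O((r_k+d_k)d_k)$. Hence $r_k=O(d_k)$ along the good indices, and
Lemma~\ref{lem:count} with $\nu=1$ completes the proof.
\end{proof}

\section{Limitations of the forward-candidate rule}\label{sec:forward}

The \emph{forward rule} of \cite[Section~8]{DM} takes $G_k=\{(y^k,v^k)\}$ with
\begin{equation}\label{eq:forward}
 \widetilde y^k=x^k-\alpha_kf^k,\quad f^k\in T(x^k),\qquad
 y^k=R_s(\widetilde y^k),\quad v^k\in T(y^k).
\end{equation}
We assume that $T(x^k)\ne\emptyset$, so that the rule is defined. The step
sizes $\alpha_k\ge0$ are arbitrary and may be chosen adaptively. When $x^k$ and
$y^k$ are near $x^*$, we write
\[
 X_k:=\norm{\xi(x^k)},\qquad Y_k:=\norm{\xi(y^k)}.
\]

\subsection{Cuts that do not advance along the active manifold}

The next result applies to any rule with one Minty cut per step. Its
condition (i) says that $y^k$ moves away from $x^k$ by no more than a multiple
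of the displacements of the two points from $\M$.

\begin{proposition}\label{prop:obstruction}
Let Assumptions~\ref{ass:basic}--\ref{ass:sharp} hold, let
$G_k=\{(y^k,v^k)\}$, and suppose that $x^k\to x^*$. There are no constants
$K_0,\eta,\theta>0$ such that both of the following hold for all large
$k\in\K$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{x^k-y^k}\le K_0(X_k+Y_k)$;
\item if $Y_k\le\eta X_k$, then $\theta_k\ge\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume that such constants exist. We prove that $\sum_k\beta_k<+\infty$,
contrary to Proposition~\ref{prop:multiplier}. All indices below are large.

Put $h_k=\dist(x^k,Z_k)$ and $D=1+4\rho/b$. By Lemma~\ref{lem:slide}(a), the
point $S_k(x^k-\xi(x^k))$ is within $DX_k$ of $x^k$. Hence $h_k\le DX_k$, and
$h_k$ is the infimum of $\norm{z-x^k}$ over
\[
 Z_k':=\{z\in Z_k:\norm{z-x^k}\le DX_k\}\subseteq V.
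\]
For $k\notin\K$, inequality \eqref{eq:fejer} gives $h_{k+1}\le h_k$.

Let $k\in\K$, and recall that $y^k\to x^*$ along $\K$. By \eqref{eq:cutexp},
condition (i) and Assumption~\ref{ass:sharp},
\begin{equation}\label{eq:mz}
 m_k(z)\le-\kappa Y_k+o(X_k+Y_k)\qquad\text{uniformly for }z\in Z_k'.
\end{equation}
This implies $X_k>0$. Indeed, if $X_k=0$, then $x^k\in Z_k'\subseteq C$, and
\eqref{eq:mz} gives $x^k\in H_k$. Since $x^k=P_{W_k}(x^0)$, we would have
$x^{k+1}=x^k$ and $\beta_k=0$.

Next, $\norm{x^k-R_s(x^k)}=O(d_k)$ by \eqref{eq:slater} and
\eqref{eq:violation}. Applying Assumption~\ref{ass:sharp} at $R_s(x^k)$, and
then \eqref{eq:cutexp} and (i), we find
\[
 \kappa X_k\le\ip{u^*}{\xi(x^k)}+O(d_k)
 \le m_k(x^k)+O(d_k+Y_k)+o(X_k).
\]
As $m_k(x^k)\le\norm{v^k}d_k$ and $v^k\to u^*$ along $\K$, there is $K_1$ with
\begin{equation}\label{eq:Xbound}
 X_k\le K_1(d_k+Y_k).
\end{equation}
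Decreasing $\eta$ preserves (ii), so we may assume that $\eta K_1\le1/2$.
We distinguish two cases.
\begin{itemize}
\item If $Y_k>\eta X_k$, then \eqref{eq:mz} gives
$m_k(z)\le-\kappa\eta X_k/2$ on $Z_k'$. By \eqref{eq:fejer},
\[
 h_{k+1}^2\le h_k^2-\tfrac12\kappa\eta\,\beta_kX_k.
\]
\item If $Y_k\le\eta X_k$, then $d_k\ge X_k/(2K_1)$ by \eqref{eq:Xbound}, and
$d_k\ge b\theta\beta_k/(12\rho)$ by (ii) and Lemma~\ref{lem:beta}. Moreover,
\eqref{eq:mz} gives $m_k(z)\le o(X_k)$ on $Z_k'$. By \eqref{eq:fejer},
\[
 h_{k+1}^2\le h_k^2-\Bigl(\frac{b\theta}{24\rho K_1}-o(1)\Bigr)\beta_kX_k.
\]
\end{itemize}
Thus there is $a>0$ such that, in both cases,
\[
 a\beta_kX_k\le h_k^2-h_{k+1}^2\le2DX_k(h_k-h_{k+1}).
\]
Dividing by $X_k$ gives $\beta_k\le(2D/a)(h_k-h_{k+1})$. This also holds for
$k\notin\K$, so $\sum_k\beta_k<+\infty$.
\end{proof}

\subsection{Overshoot of the Slater correction}

The Slater correction stops where a chord of $c$ vanishes. If $c$ lies strictly
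below that chord, the corrected point passes the boundary by an amount
proportional to the correction itself.

\begin{lemma}\label{lem:overshoot}
Suppose that $c(x^*)=0$ and that $c$ is not affine on $[s,x^*]$. There are a
constant $K_2$ and a neighbourhood of $x^*$ such that
\[
 \norm{\widetilde y-y}\le K_2|c(y)|
\]
whenever $\widetilde y\in\Hi$ and $y=R_s(\widetilde y)$ lies in that
neighbourhood.
\end{lemma}

\begin{proof}
The hypothesis and convexity give $\Delta:=c(s)/2-c((s+x^*)/2)>0$. We may
assume that $c(\widetilde y)>0$. Then $\widetilde y=s+t_1(y-s)$ with
$t_1=1+c(\widetilde y)/|c(s)|>1$. The convex function
\[
 \phi(t)=c(s+t(y-s))-(1-t)c(s)
\]
satisfies $\phi(1)=c(y)\le0$ and $\phi(t_1)=0$. Also
$\phi(1)-\phi(1/2)\to\Delta$ as $y\to x^*$. For $y$ near $x^*$, comparison of
slopes gives
\[
 \frac{|c(y)|}{t_1-1}=\frac{\phi(t_1)-\phi(1)}{t_1-1}
 \ge2\bigl(\phi(1)-\phi(1/2)\bigr)\ge\Delta.
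\]
Since $\norm{\widetilde y-y}=(t_1-1)\norm{y-s}$, the result follows.
\end{proof}

\begin{theorem}\label{thm:forward}
Let Assumptions~\ref{ass:basic}--\ref{ass:sharp} hold, and run
Algorithm~\ref{alg:main} with the forward rule \eqref{eq:forward} and any step
sizes $\alpha_k\ge0$. Then
\[
 \inf_{k\ge0}\norm{x^k-x^*}>0
\]
in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $c$ is not affine on $[s,x^*]$, and $C_k$ is chosen as in FSPA, with
arbitrary subgradients;
\item $Q(s-x^*)$ and $u^*$ are linearly independent, and the run is
$\theta$-incomplete for some $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the infimum were zero, Lemma~\ref{lem:basic} would give $x^k\to x^*$. We
reach a contradiction by verifying conditions (i) and (ii) of
Proposition~\ref{prop:obstruction}. Let $k\to\infty$ in $\K$. Then
$y^k\to x^*$ and $f^k=F(x^k)\to u^*$.

(a) The function $c$ is Lipschitz near $x^*$ and vanishes at $y^k-\xi(y^k)$,
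so $|c(y^k)|=O(Y_k)$. Lemma~\ref{lem:overshoot} gives
$\norm{\widetilde y^k-y^k}=O(Y_k)$. Hence $\widetilde y^k\to x^*$, and
$\norm{\xi(\widetilde y^k)}\le K_3Y_k$ for some $K_3>0$. By \eqref{eq:xi} and
\eqref{eq:normal},
\begin{equation}\label{eq:alphaxi}
 \xi(x^k)-\xi(\widetilde y^k)=\alpha_k\bigl(u^*+o(1)\bigr).
\end{equation}
Since $u^*\ne0$, we get $\alpha_k=O(X_k+Y_k)$. Condition (i) follows from
$\norm{x^k-y^k}\le\alpha_k\norm{f^k}+\norm{\widetilde y^k-y^k}$.

For (ii), take $\eta=1/(5K_3)$ and suppose that $Y_k\le\eta X_k$. If
$x^k\in C$, then $C_k=\Hi$ and $\theta_k=\norm{u^*}$. Otherwise $X_k>0$ and
$\norm{\xi(\widetilde y^k)}\le X_k/5$. The left-hand side of
\eqref{eq:alphaxi} then has norm at least $4X_k/5$. Therefore $\alpha_k>0$ and
$\norm{\xi(\widetilde y^k)}/\alpha_k\le\norm{u^*}/4+o(1)$. For large $k$, the
vector $\zeta=\xi(x^k)/\alpha_k$ thus satisfies
$\norm{\zeta-u^*}\le\norm{u^*}/3$. The subgradient inequality gives
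\[
 \ip{g^k}{\xi(x^k)}\ge c(x^k)-c\bigl(x^k-\xi(x^k)\bigr)=c(x^k)>0.
\]
Consequently, for all $t\ge0$,
\[
 \norm{u^*+tg^k}\ge\norm{\zeta+tg^k}-\tfrac13\norm{u^*}
 \ge\norm\zeta-\tfrac13\norm{u^*}\ge\tfrac13\norm{u^*}.
\]
As $N_{C_k}(x^{k+1})\subseteq\R_+g^k$, condition (ii) holds with
$\theta=\norm{u^*}/3$.

(b) Condition (ii) holds by incompleteness. With
$\lambda_k=\lambda(\widetilde y^k)$,
\[
 y^k-x^k=\lambda_k(s-x^k)-(1-\lambda_k)\alpha_kf^k.
\]
The vectors $Q(s-x^k)$ and $Qf^k$ have linearly independent limits, so both
coefficients are $O(\norm{Q(y^k-x^k)})$. By \eqref{eq:xi},
\[
 \norm{y^k-x^k}=O(\norm{Q(y^k-x^k)})\le O(X_k+Y_k)+o(\norm{y^k-x^k}),
\]
which gives (i).
\end{proof}

\begin{corollary}\label{cor:forward}
Consider a nondegenerate problem, an initial point satisfying
\eqref{eq:startintro}, and FSPA with the $1$-cut rule and the forward rule.
Suppose that every $c_i$ is strictly convex, or that $|I|\ge2$ and $s$ lies
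outside the affine subspace $x^*+E+\R u^*$, which has codimension $|I|-1$.
Then no sequence of step sizes makes the iterates converge to $x^*$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:nondeg}. In the first case $c$ is strictly convex, and
Theorem~\ref{thm:forward}(a) applies. In the second, combine
Theorems~\ref{thm:threshold}(a) and~\ref{thm:forward}(b).
\end{proof}

\section{Positioning with respect to the closest results}\label{sec:positioning}

Table~\ref{tab:comparison} sets the results beside the earlier rate statements
for this type of update.

\begin{table}[H]
\centering\small
\caption{Results for anchored half-space projections. The last two rows assume
a strongly monotone nondegenerate problem and \eqref{eq:startintro}.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{2.9cm}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
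\toprule
Source & Setting & Conclusion\\
\midrule
Pang \cite{Pang} & Best approximation with a linear error bound &
Objective error $O(N^{-1})$, attained on an example\\
\addlinespace
D\'iaz Mill\'an \cite{DM} & Strongly monotone $T$, certified oracle &
$\rmin_N=O(N^{-1/4}+\overline\varepsilon_N^{1/2})$\\
\addlinespace
Theorem~\ref{thm:upper} & Strongly monotone $T$, certified oracle &
$\rmin_N=O(N^{-1/3}+\overline\varepsilon_N^{1/2})$\\
\addlinespace
Theorem~\ref{thm:threshold}(a) & $\ell<|I|$, any feasible Minty cuts &
$\rmin_N$ is not $o(N^{-1/3})$\\
\addlinespace
Theorem~\ref{thm:forward}(a) & Forward rule, $c$ not affine on $[s,x^*]$ &
$\inf_kr_k>0$ for all step sizes\\
\bottomrule
\end{tabularx}
\end{table}

Two classical phenomena are close in spirit. Canon and Cullum
\cite{CanonCullum} showed that zigzagging towards a face slows the
Frank--Wolfe method, and Wolfe \cite{Wolfe} gave an example in which a
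feasible-direction method jams at a nonoptimal point. Among recent work,
Barros et al.\ \cite{Barros} prove upper rates for Halpern anchoring under
H\"older error bounds. Yao et al.\ \cite{Yao} study worst-case rates of primal
methods for variational inequalities that linearise all violated constraints.
Neither treats the update considered here.

Theorem~\ref{thm:barrier} concerns the anchored update, and it is not a bound
on the information contained in the cuts. Suppose that Step~3 is replaced by
$x^{k+1}=P_{C_k\cap H_k}(x^k)$, with a certified oracle and $\varepsilon_k=0$.
Then $r_{k+1}^2\le r_k^2-d_k^2$, and the proof of \eqref{eq:errorbound} is
unchanged, so $r_N=O(N^{-1/2})$. By Theorem~\ref{thm:barrier}(a), every
anchored run covered by that theorem is asymptotically slower than this.

\section{Examples}\label{sec:examples}

\subsection{Two linear constraints}

In $\R^3$, let $c(x)=|x_2|-x_3$ and $T(x)=x+u^*$ with $u^*=(0,0,1)$. The
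solution is $x^*=0$. The active gradients are $(0,\pm1,-1)$ and both
multipliers equal $1/2$, so the problem is nondegenerate. The exact oracle is
$y^k=P_C((x^k-u^*)/2)$.

One projected step solves this problem, since $P_C(x-T(x))=0$ for every $x$.
Nevertheless, FSPA with the exact oracle and the $1$-cut rule satisfies
$\norm{x^N}\asymp N^{-1/3}$ whenever $x^0_1\ne0$. If also $s_2\ne0$, the
forward rule fails by Corollary~\ref{cor:forward}, although $c$ is affine on
$[s,x^*]$. Some restriction on $x^0$ is necessary, because the exact oracle
gives $x^1=x^*$ when $x^0=(0,0,1)$.

\subsection{An eigenvalue constraint}

Theorem~\ref{thm:barrier} is not confined to finite maxima. On the symmetric
matrices with the Frobenius norm, let $c(x)$ be the largest eigenvalue of $x$,
and let $T(x)=x-S$. Suppose that $S$ has at least two positive eigenvalues and
at least one negative eigenvalue. Then $x^*\ne0$ is the negative semidefinite
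part of $S$, and $-u^*$ is its positive semidefinite part.

Assumptions~\ref{ass:manifold} and~\ref{ass:start} hold with $E=\R x^*$,
$\varphi=0$ and $x^0=0$. A subgradient built from one leading eigenvector has
rank one. With this choice in FSPA, $\theta_k$ is at least the distance from
$-u^*$ to the matrices of rank at most one, which is positive. Every such
certified run with $\varepsilon_k=O(k^{-2/3})$ therefore has exact order
$N^{-1/3}$.

\subsection{The unit disk}

The problem of \cite[Section~8.1]{DM} has $c(x)=\norm x^2-1$, $s=0$,
$x^0=(0.2,0.8)$ and
\[
 F(x)=\begin{pmatrix}2&-1\\1&1\end{pmatrix}x
 +\begin{pmatrix}-3\\1/2\end{pmatrix}.
\]
The optimality condition $F(x^*)+tx^*=0$, with $t\ge0$, gives
\[
 x^*=\frac{(5/2+3t,\ -4-t/2)}{t^2+3t+3}.
\]
For $t=0$ this point is infeasible. Hence $t>0$, and the problem is
nondegenerate with $|I|=1$. The coordinates of $x^*$ have opposite signs, so
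$x^0\notin\R x^*$ and \eqref{eq:startintro} holds.

The experiment in \cite{DM} uses finite-net oracles on this problem. With the
exact oracle, Theorem~\ref{thm:threshold}(b) gives $\rmin_N=O(N^{-1})$. With
the forward rule, the method fails for every sequence of step sizes, from this
initial point and from every other point off the line $\R x^*$.

The hypothesis on $c$ in Theorem~\ref{thm:forward}(a) cannot be omitted.
Describe the same disk by $c(x)=\norm x-1$, so that $R_s=P_C$, and take a
constant step $0<\alpha<\mu/L^2$. Test the projection inequality for $y^k$ at
$P_C(x^k)$, which is within $O(d_k)$ of $x^k$. With \eqref{eq:violation}, this
gives
\[
 (1/\alpha-L)\norm{x^k-y^k}^2\le\ip{v^k}{x^k-y^k}+O(d_k)\le O(d_k).
\]
Hence $x^k-y^k\to0$. The map $x\mapsto P_C(x-\alpha F(x))$ is a contraction
with fixed point $x^*$, so $x^k\to x^*$.

\section{Conclusion}

On strongly monotone nondegenerate problems, and for initial points satisfying
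\eqref{eq:startintro}, the constraint cuts limit the speed of FSPA. If fewer
constraints are linearised than are active, accurate certified oracles give the
exact order $N^{-1/3}$, and no feasible Minty cuts give a better exponent. If
all active constraints are linearised, an exact oracle gives best-iterate
distance $O(N^{-1})$. The Slater-corrected forward rule does not reach the
solution when the constraint function is not affine between the Slater point
and the solution.

The lower bounds do not cover solutions at which $T$ is multivalued or
vanishes. We also do not classify the behaviour of the forward rule when both
alternatives in Theorem~\ref{thm:forward} fail.

\end{document}
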